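\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{geometry}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\RMSE}{RMSE}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tO}{\tilde O}
\newcommand{\smin}{s_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Least squares matrix completion from few noisy entries:
a stability threshold for tall random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms such as \texttt{R2RILS} complete a low rank matrix by minimizing the
unregularized squared error on its observed entries. In simulations, their error
is linear in the noise level even at low oversampling ratios. We prove that no
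fixed oversampling ratio guarantees this behavior for the global minimizer.
We consider an $m\times m^{1-a}$ matrix of rank $r$ with Gaussian factors,
observed at $d\ge r+2$ random entries per row with Gaussian noise of level
$\eta=m^{-b/2}$. Here $r$, $d$, $0<a<1/2$ and $b>0$ are fixed and $m\to\infty$.
If $d-r<1/(a+b)$, then with high probability the RMSE of every minimizer is at
least $\eta\, m^{\nu-o(1)}$, where $\nu=(1-(a+b)(d-r))/2$. For small $a$ and $b$,
the error thus tends to infinity while the noise tends to zero.
For $b\ge a$ the threshold is sharp: above it, the RMSE is asymptotically
$\eta\sqrt{r/(d-r-1)}$, as for least squares with a known row space.
For $b<a$ the same holds once $d-r$ exceeds the threshold by $1/2$.
\end{abstract}

\section{Introduction}

Let $X_0$ be an unknown $m\times n$ matrix of known rank $r$, and let $X$ contain
noisy measurements of its entries on a set $\Omega\subset[m]\times[n]$.
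Write $\|A\|_{F(\Omega)}^2=\sum_{(i,j)\in\Omega}A_{ij}^2$.
Under i.i.d.\ Gaussian noise, maximum likelihood estimation of $X_0$ amounts to
\begin{equation}\label{eq:LS}
\min_Z\ \|Z-X\|^2_{F(\Omega)}\quad\mbox{subject to }\rank(Z)\le r .
\end{equation}
The amount of data is measured by the oversampling ratio
$\rho=|\Omega|/(r(m+n-r))$, and $\rho=1$ is known as the information limit.
We ask how large $\rho$ must be for the solution of \eqref{eq:LS} to have an error
proportional to the noise.

This question is prompted by the \texttt{R2RILS} algorithm of Bauch, Nadler and
Zilber \citep{bnz}. Their method targets \eqref{eq:LS} with no penalty and no
incoherence constraint, and empirically it succeeds at ratios as low as
$\rho\approx1.5$. Regarding noise, they prove in \citep[Theorem~3]{bnz} an error
bound linear in the noise level for a fully observed rank one matrix. They also
observe a linear dependence in simulations at $\rho=2.5$. Together, these findings
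suggest that the theorem might extend to any rank at a constant oversampling ratio.
Related methods that work near the information limit appear in \citep{kv,gnmr}.
In \citep{gnmr}, stability to noise is proved for matrix sensing and left open for
matrix completion.

Previous work on noisy completion can be divided into two groups. The first derives
upper bounds, typically for estimators with a nuclear norm penalty, a trimming step
or an entrywise constraint \citep{cp,kmo,nw,ccfmy}. In particular, \citep{ccfmy}
shows that with sufficiently many entries per row, the errors of the penalized
estimator are spread over all entries, so an entrywise constraint is redundant.
For tall matrices with a bounded number of entries per row, identifiability was
studied in \citep{pbn} and estimation of the row space in \citep{clv,zznl}.
These results do not determine the error of the minimizer of \eqref{eq:LS}.

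The second group concerns overfitting. That \eqref{eq:LS} may overfit sparse data
is well known from small examples and experiments \citep{ir}, and the benefit of
regularization at high noise was analyzed in \citep{km}. The closest precedent for
the mechanism we study lies in errors-in-variables regression, where orthogonal
least squares fits have no finite moments \citep{anderson,chernov}. Infinite
moments, however, may be due to events that almost never occur. To the best of our
knowledge, it has not been shown that the minimizer of \eqref{eq:LS} fails on
\emph{typical} instances with vanishing noise and arbitrarily large fixed $\rho$,
nor has the onset of such a failure been located.

\paragraph{Our Contributions}
We do both in the model of Section~\ref{sec:model}: a Gaussian matrix of fixed rank
$r$ and aspect ratio $m/n\sim m^a$ with $0<a<1/2$, observed at a fixed number
$d\ge r+2$ of random entries per row, with noise level $\eta=m^{-b/2}$.
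Here $\rho\to d/r$, and the critical oversampling ratio is
\[
\rho^*=1+\frac1{r(a+b)} .
\]
In Section~\ref{sec:theory} we prove that below $\rho^*$, with high probability,
every minimizer of \eqref{eq:LS} amplifies the noise by a power of $m$.
Since $\rho^*\to\infty$ as $a,b\to0$, no fixed oversampling ratio is sufficient.
Indeed, for every $r$ and $d\ge r+2$ there are $a,b$ for which the error exceeds
$m^{1/4}$. Conversely, if $b\ge a$, then above $\rho^*$ the minimizer has the same
asymptotic error as least squares with a known row space. If $b<a$, we prove this
above $\rho^*+1/(2r)$.

The failure is not due to a lack of information. On both sides of the threshold,
a single step of \texttt{R2RILS} from the true subspaces has error $O(\eta)$, and so
does the minimizer after its large entries are clipped. Thus, below $\rho^*$, an
algorithm may solve \eqref{eq:LS} to high accuracy or be stable to noise, but it
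cannot do both.

\section{The Model and the Least Squares Estimator}\label{sec:model}

Fix integers $r\ge1$ and $d\ge r+2$, and real numbers $0<a<1/2$ and $b>0$.
As $m\to\infty$, set
\[
n=\lceil m^{1-a}\rceil,\qquad \eta=m^{-b/2},\qquad D=\frac mn,\qquad
\epsilon=\frac{\eta}{\sqrt D},\qquad q=d-r .
\]
Let $X_0=U_0V_0^\top$, where $U_0\in\R^{m\times r}$ and $V_0\in\R^{n\times r}$ have
i.i.d.\ $\mathcal N(0,1)$ entries. Denote their rows by $u_i^0$ and $v_j^0$.
Row $i$ is observed on a uniformly random $d$-subset $J_i\subset[n]$, where we see
\[
x_i=V_{0,J_i}u_i^0+\eta z_i,\qquad z_i\sim\mathcal N(0,I_d).
\]
Here $V_J$ consists of the rows of $V$ indexed by $J$, and $U_0$, $V_0$, the $J_i$
and the $z_i$ are independent. The condition number of $X_0$ tends to one.
We measure errors by $\RMSE(Z)=\|Z-X_0\|_F/\sqrt{mn}$. Our results are stated in
terms of the exponent
\begin{equation}\label{eq:nu}
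\nu=\frac{1-(a+b)q}{2},\qquad\mbox{for which}\quad \sqrt m\,\epsilon^q\sim m^\nu .
\end{equation}

\noindent{\bf Solutions.}
Writing $Z=UV^\top$ and minimizing over $U$ turns the objective into
\[
L(V)=\sum_{i=1}^m\ell_i(V),\qquad \ell_i(V)=\dist^2(x_i,\col V_{J_i}).
\]
Let $L^*=\inf L$. As this infimum need not be attained, we call $Z$ a
\emph{solution} if
\[
\rank(Z)\le r\quad\mbox{and}\quad\|Z-X\|_{F(\Omega)}^2\le L^*+\eta^2/m^2 .
\]
Solutions always exist, and every exact minimizer is a solution.

\vspace{1em}
\noindent{\bf Relation to \texttt{R2RILS}.}
Given $(U_t,V_t)$, Step~I of \texttt{R2RILS} fits the observed entries, in the least
squares sense, by an interim matrix of the form $U_tB^\top+AV_t^\top$.
Among the rank $r$ truncations of these matrices, the algorithm returns the one with
the smallest objective \eqref{eq:LS}. Hence, if any of them is a solution, so is the
output. We make no claim on whether a given run reaches a solution.

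\vspace{1em}
\noindent{\bf Origin of the Threshold.}
The following heuristic is not used in the proofs. Each column is observed about
$dD$ times, so $V_0$ can be estimated to accuracy $\epsilon$ per row. About
$m\epsilon^{q+1}$ of the blocks $V_{0,J_i}$ are within $\epsilon$ of being rank
deficient. For such a row and $r=1$, the estimator roughly minimizes
$dD\|v-\check v\|^2+\|x_i-uv\|^2$ over $(u,v)$, where $\check v$ is the estimate of
$V_{0,J_i}$ from the other rows. This is an orthogonal regression of $x_i$ on
$\sqrt{dD}\,\check v$, and the noise in both vectors is as large as the vectors
themselves. The fitted line has a random direction, so $u/\sqrt D$ has a Cauchy tail.
The largest of these variables gives $|u|\approx\sqrt D\,m\epsilon^{q+1}$, and this
one row contributes $\eta\sqrt m\,\epsilon^q$ to the RMSE.

The difficulty in proving this is that the global minimizer is a discontinuous
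function of the noise. Rare rows compete with each other, and the minimizer could in
principle jump over the very narrow range of directions in which $u$ is large.

\vspace{1em}
\noindent{\bf Notation.}
Constants $c,C>0$ may depend on all fixed parameters. We write $A\lesssim B$ or
$A=\tO(B)$ if $\|A\|\le(\log m)^CB$. An event holds with high probability (w.h.p.)
if its probability tends to one, and with overwhelming probability (w.o.p.) if it
fails with probability $O(m^{-C})$ for every $C$.
The Euclidean and Frobenius norms are $\|\cdot\|$, the operator norm is
$\|\cdot\|_2$, and $\smin$ is the $r$-th singular value.
For $W\in\R^{n\times r}$, $|W|$ is the vector of its row norms and $\|W\|_\infty$ is
the largest of them. For a linear operator $T$ on $\R^{n\times r}$, $|T|$ is the
$n\times n$ matrix of the norms of its $r\times r$ blocks, and $\|T\|_\infty$ is the
largest row sum of $|T|$. Inequalities between vectors are entrywise.
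Matrices indexed by $J_i$ are padded with zeros when needed.

Let $I_j=\{i:j\in J_i\}$ and $\sigma_i=\smin(V_{0,J_i})$, and let $Q_i$ be the
orthogonal projection onto $(\col V_{0,J_i})^\perp$. Let $J_0$ be the first
$r$-subset of $[n]$ with $\smin(V_{0,J_0})\ge1$, which exists w.o.p.
We call $V$ \emph{normalized} if $V_{J_0}=V_{0,J_0}$. This removes the invariance
$L(VM)=L(V)$ for invertible $M$. Finally, $\mathcal F$ is the $\sigma$-field
generated by $U_0,V_0$ and $\Omega$.

\section{Theoretical Analysis}\label{sec:theory}

First, Lemma~\ref{lem:local} shows that the right factor is accurate at every
near-minimizer, although no constraint is imposed on it. Next,
Theorem~\ref{thm:lower}, our main result, shows that the completed matrix is
nevertheless inaccurate when $\nu>0$. Theorem~\ref{thm:upper} gives the converse.
Finally, Theorem~\ref{thm:stable} shows that the instability is specific to accurate
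solutions of \eqref{eq:LS}. All statements refer to the model of
Section~\ref{sec:model}.

\begin{lemma}\label{lem:local}
For every $C$ there is $C'$ such that the following holds w.o.p.
If $L(V)\le L^*+\eta^2\log^Cm$, then for some invertible $M$ the matrix $VM$ is
normalized and $\|VM-V_0\|_\infty\le\epsilon\log^{C'}m$.
\end{lemma}

\begin{theorem}\label{thm:lower}
Assume that $\nu>0$, namely $d-r<1/(a+b)$. Then for every $\delta>0$, w.h.p.\ every
solution $Z$ satisfies
\[
\RMSE(Z)\ge\eta\, m^{\nu-\delta}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume that $\nu<(b-a)/4$. Then for every $\delta>0$, w.h.p.\ the minimum in
\eqref{eq:LS} is attained and every solution $Z$ satisfies
\[
\left|\frac{\RMSE(Z)}{\eta}-\sqrt{\frac r{d-r-1}}\right|\le\delta+m^{\nu+\delta}.
\]
\end{theorem}

The next two corollaries follow by substitution into \eqref{eq:nu}.

\begin{corollary}
Let $b\ge a$. If $d-r>1/(a+b)$, then $\RMSE(Z)/\eta\to\sqrt{r/(d-r-1)}$ in
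probability, uniformly over all solutions. If $d-r<1/(a+b)$, then w.h.p.\ this ratio
exceeds a fixed positive power of $m$. For $0<\nu<(b-a)/4$ it equals $m^{\nu+o(1)}$.
\end{corollary}

\begin{corollary}
For any $r\ge1$ and $d\ge r+2$, take $a=b=1/(4d)$. Then $\eta\to0$, and yet w.h.p.\
every solution has $\RMSE(Z)\ge m^{1/4}$.
\end{corollary}

\begin{theorem}\label{thm:stable}
For any value of $\nu$ and every $\delta>0$, w.h.p.\ the following matrices have RMSE
at most $\eta(\sqrt{r/(d-r-1)}+\delta)$:
(i) the interim matrix of Step~I of \texttt{R2RILS} at $(U_0,V_0)$;
(ii) every solution, after its entries are clipped to $[-\log^2m,\log^2m]$.
\end{theorem}

\begin{remark}
The hypothesis of \citep[Theorem~3]{bnz} is that the noise level, multiplied by the
square root of the larger dimension, is small relative to the singular value.
At sampling rate $d/n$, the analogous ratio is
$\eta\sqrt{mn/d}/\smin(X_0)\sim\eta/\sqrt d$, which tends to zero here.
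Hence that hypothesis does not suffice for stability of \eqref{eq:LS} at a constant
oversampling ratio, even in rank one.
\end{remark}

\begin{remark}
Our theorems do not decide stability when $\min\{0,(b-a)/4\}\le\nu\le0$. For given
$r,a,b$, this concerns at most one value of $d$. The exponents $a$ and $b$ may be
arbitrarily small, but the proofs need both to be positive. In particular, square
matrices and constant noise are not covered.
\end{remark}

We prove Theorem~\ref{thm:lower} here, and Theorems~\ref{thm:upper} and
\ref{thm:stable} in Appendix~\ref{app:upper}. We use three auxiliary lemmas, which
are proved together with Lemma~\ref{lem:local} in Appendix~\ref{app:aux}.
We also use the bound
\begin{equation}\label{eq:small}
\Prob[\smin(B)\le x]\le Cx^{p-r+1}
\end{equation}
for a standard Gaussian $p\times r$ matrix $B$ with $p\ge r$. It holds since
$\smin(B)\le x$ forces some column to lie within $\sqrt r\,x$ of the span of the others.
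For $\theta\in[0,1]$, define
\[
L_\theta=\sum_{i:\,\sigma_i\ge\theta}\ell_i,\qquad
H_\theta W=\sum_{i:\,\sigma_i\ge\theta}Q_iW_{J_i}u_i^0u_i^{0\top}
\quad(W\in\R^{n\times r}).
\]

\begin{lemma}\label{lem:design}
Let $\theta=\theta(m)\in[0,1]$ be deterministic. W.o.p., for all $i$ and $j$:
\begin{enumerate}
\item[(a)] $\|u_i^0\|,\|v_j^0\|,\|z_i\|\le\log m$, \ $|I_j|\lesssim D$ \ and \
$V_0^\top V_0=nI+\tO(\sqrt n)$.
\item[(b)] $\sum_{i\in I_j}u_i^0u_i^{0\top}=dDI+\tO(\sqrt D)$. The part of this sum
with $\smin(V_{0,J_i\setminus\{j\}})\ge1$ is $\succeq cDI$.
\item[(c)] For all $x>0$, at most $\tO(1+Dx^2)$ rows $i\in I_j$ have $\sigma_i\le x$.
If $\theta\ge\epsilon$, then
$\sum_{i\in I_j,\,\sigma_i\ge\theta}\sigma_i^{-2}\lesssim D+\theta^{-2}$ and
$\|\nabla L_\theta(V_0)\|_\infty\lesssim D\epsilon$.
\item[(d)] Let $A_{jl}=|I_j\cap I_l|$ for $j\ne l$, $A_{jj}=0$, and
$k_0=\lceil2/a\rceil$. All entries of $(A/D)^{k_0}$ are $\tO(1/n)$.
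\item[(e)] There is an operator $G_\theta$, determined by $V_0$ and $H_\theta$, with
$\|G_\theta\|_\infty\lesssim1/D$. Its values vanish on $J_0$, and
$G_\theta H_\theta W=W$ whenever $W_{J_0}=0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:deriv}
Suppose that $\|u_i^0\|,\|z_i\|\le\log m$, $\|V-V_0\|_\infty\lesssim\epsilon$ and
$\sigma_i\ge\epsilon m^c$. Then $\ell_i$ is smooth near $(V,x_i)$. The derivative of
$\nabla_V\ell_i$ in the direction $(\dot V,\dot x_i)=(W,W'_{J_i}u_i^0)$ equals
\[
2Q_i(W-W')_{J_i}u_i^0u_i^{0\top}
+\tO\Big(\Big(\frac\eta{\sigma_i}+\frac{\eta^2}{\sigma_i^2}\Big)
\big(\|W_{J_i}\|+\|W'_{J_i}\|\big)\Big).
\]
\end{lemma}

Let $\mathcal G$ be the intersection of the events in Lemmas~\ref{lem:local} and
\ref{lem:design}, for the finitely many values of $C$ and $\theta$ that we use.
Deterministic estimates are made on $\mathcal G$. When conditioning on $\mathcal F$,
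we consider only outcomes with $\Prob[\mathcal G^c\mid\mathcal F]\le m^{-10}$, which
occur w.o.p. By Lemma~\ref{lem:local}, we always write a solution as
\begin{equation}\label{eq:K0}
Z=UV^\top,\qquad V\mbox{ normalized},\qquad\|V-V_0\|_\infty\le K_0\epsilon,
\end{equation}
where $K_0\ge1$ is a fixed power of $\log m$.

The last lemma controls the jumps of the minimizer. It shows that the objective grows
quadratically in each row of $V$, at all scales simultaneously, with no convexity
assumption. Denote $L_{-i}=L-\ell_i$.

\begin{lemma}\label{lem:growth}
Condition on $\mathcal F$. Fix a row $i$ with $\sigma_i<1$ and a nonempty set
$\mathcal C$ of normalized matrices satisfying $\|V-V_0\|_\infty\lesssim\epsilon$.
Let $\Delta(V)=L_{-i}(V)-\inf_{\mathcal C}L_{-i}$. There are random variables
$Y_j\ge0$, not depending on $z_i$, with $\E[Y_j\mid\mathcal F]\lesssim1$, such that
on $\mathcal G$
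\[
\|v_j-v'_j\|\le\frac{Y_j}{\sqrt D}\left(\sqrt{\Delta(V)}+\sqrt{\Delta(V')}\right)
\qquad\mbox{for all }V,V'\in\mathcal C,\ j\in[n].
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\delta<\nu$. Note that $\nu>0$ implies $a+b<1/2$. Set
\[
\gamma=m^{-\delta_0},\qquad R=(\log m)^{1/3},\qquad
\tau=\frac{m^{\delta/2}}{m\epsilon^{q+1}},
\]
where $\delta_0>0$ is a sufficiently small constant. Then
$\gamma\ge\max\{\eta,D^{-1/2}\}$, so $\epsilon\le\gamma\eta\le\gamma^2$.
Also, $1/m\le\tau\le\gamma$, since $m\epsilon^{q+1}\ge m\epsilon^{2q}\sim m^{2\nu}$.

The proof has five steps. We select many nearly rank deficient rows, and attach to
each a scalar that is affine in its own noise. We show that the row blows up when
this scalar is at most $\tau$ in absolute value and the noise is moderately large.
A second moment argument then shows that this happens for some row.

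\vspace{0.5em}
\noindent{\it Step 1: marked rows.}
Let $\partial i$ be the set of rows $k\ne i$ with $J_k\cap J_i\ne\emptyset$.
Call row $i$ \emph{marked} if
\begin{enumerate}
\item[(M1)] $\|V_{0,J_i}\|_\infty\le2\gamma$, $\sigma_i\le\epsilon$, and, if $r>1$, the
$(r-1)$-th singular value of $V_{0,J_i}$ is at least $\gamma/2$;
\item[(M2)] $|J_k\cap J_i|=1$ for all $k\in\partial i$, and
$\sum_{k\in\partial i}\sigma_k^{-2}<D\log^2m$.
\end{enumerate}
Let $p_0=\gamma^{dr}(\epsilon/\gamma)^{q+1}=\gamma^{(r-1)(d+1)}\epsilon^{q+1}$.
By \eqref{eq:small} and rescaling, (M1) has probability at most $Cp_0$.
Conversely, choose $r-1$ vectors from the first half of $V_0$, within $\gamma/(2r)$
of $\gamma$ times the first $r-1$ coordinate vectors. Add $q+1$ vectors from the
second half, of norm at most $\gamma$ and within $\epsilon/d$ of the span of the
first $r-1$. The resulting block satisfies (M1). Since $n\epsilon\ge m^{1/4}$,
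Chernoff's bound shows that w.o.p.\ there are at least
$c(n\gamma^r)^{r-1}(n\gamma^{r-1}\epsilon)^{q+1}=cn^dp_0$ such choices.
Thus w.h.p.\ at least $cmp_0$ rows satisfy (M1).

Given $J_i$ and $V_{0,J_i}$, the first part of (M2) fails with probability
$O(m/n^2)=o(1)$. A row $k$ with $|J_k\cap J_i|=1$ involves $d-1\ge r+1$ fresh Gaussian
vectors, so $\E\min\{\sigma_k^{-2},m\}\le C\log m$ by \eqref{eq:small}. By Markov's
inequality, (M2) fails with conditional probability $o(1)$. Hence the expected number
of rows that satisfy (M1) but not (M2) is $o(mp_0)$. W.h.p., the set $\mathcal M$ of
marked rows therefore satisfies
\begin{equation}\label{eq:many}
|\mathcal M|\ge m^{1-\delta/4}\epsilon^{q+1}.
\end{equation}
From now on we condition on such an outcome of $\mathcal F$. By (M2), every
$k\in\partial i$ has $\sigma_k\ge\epsilon m^c$, so the sets $J_i$ of marked rows are
pairwise disjoint. By (M1), they are disjoint from $J_0$.

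\vspace{0.5em}
\noindent{\it Step 2: the gradient at a rank deficient block.}
Fix $i\in\mathcal M$ and write $J=J_i$. Define
\[
\mathcal B=\{V\mbox{ normalized}:\|V-V_0\|_\infty<4dK_0\epsilon\},\qquad
\mathcal C_i=\{V\in\mathcal B:\rank V_J=r-1\},
\]
and let $L_i^\circ=\inf_{\mathcal C_i}L_{-i}$ and $\Delta_i=L_{-i}-L_i^\circ$.
Let $\Gamma(V)\in\R^{d\times r}$ be the gradient of $L_{-i}$ with respect to $V_J$.
It involves only the rows in $\partial i$. If $J_k\cap J=\{j\}$, then row $j$ of
$I-Q_k$ is $v_j^{0\top}V_{0,J_k}^+$, whose norm is at most $2\gamma/\sigma_k$.
Combining this with Lemma~\ref{lem:deriv}, Lemma~\ref{lem:design}(b) and
$\sigma_k\lesssim1$ gives, for $V,V'\in\mathcal B$ and $W=V-V'$,
\begin{equation}\label{eq:hess}
\Gamma(V)-\Gamma(V')=2dD\,W_J+\tO\big(\gamma D\,[W]\big),\qquad
[W]:=\|W_J\|+\frac1D\sum_{k\in\partial i}\frac{\|W_{J_k}\|}{\sigma_k^2}.
\end{equation}
By (M2), $[W]\lesssim\|W\|_\infty$.

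Let $B^0$ be the best rank $r-1$ approximation of $V_{0,J}$, let $Q^0$ be the
projection onto $(\col B^0)^\perp$, and let $\xi^0$ be a unit null vector of $B^0$.
For $V\in\mathcal C_i$, define $Q(V)$ and $\xi(V)$ from $V_J$ in the same way, with
$\langle\xi(V),\xi^0\rangle>0$. The nonzero singular values of these matrices are at
least $\gamma/4$. Hence $Q$ and $\xi$ are $(C/\gamma)$-Lipschitz in $V_J$, and they
are within $\tO(\gamma)$ of $Q^0$ and $\xi^0$. Define
\[
g(V)=Q(V)\Gamma(V)\xi(V),\qquad y(V)=Q(V)x_i,\qquad
\lambda_i(V)=\frac{\langle\bar g(V),y(V)\rangle}{\eta},
\]
where $\bar g=g/\|g\|$. If $g=0$, take for $\bar g$ a unit vector in the range of
$Q(V)$. Since $Q(V)V_J=0$,
\begin{equation}\label{eq:y}
y(V)=\eta Q(V)z_i-Q(V)(V-V_0)_Ju_i^0=\eta\big(Q^0z_i+\tO(\gamma)\big).
\end{equation}

Next we estimate $\|g\|$. We have $\nabla\ell_k(V_0)=-2\eta Q_kz_k\tilde u_k^\top$,
where $\tilde u_k=u_k^0+\eta V_{0,J_k}^+z_k$ is independent of $Q_kz_k$.
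Given the $\tilde u_k$, the rows of $\Gamma(V_0)$ are thus centered Gaussian vectors,
independent by (M2). W.o.p., row $j$ has covariance
\[
4\eta^2\sum_{k\in I_j\setminus\{i\}}(Q_k)_{jj}\tilde u_k\tilde u_k^\top
=4d(D\epsilon)^2\big(I+\tO(\gamma)\big).
\]
Let $g^0=Q^0(\Gamma(V_0)-2dDV_{0,J})\xi^0$. As $\|V_{0,J}\xi^0\|\le\epsilon$, the vector
$g^0/(D\epsilon)$ is conditionally Gaussian in dimension $q+1$, with bounded mean and
covariance close to $4dI$. Together with Lemma~\ref{lem:growth} and Markov's
inequality, this yields an event $\mathcal R_i$ of probability $1-o(1)$, not depending
on $z_i$, such that on $\mathcal R_i\cap\mathcal G$, for all $V,V'\in\mathcal C_i$,
\begin{equation}\label{eq:reg}
\|\Gamma(V_0)\|\lesssim D\epsilon,\qquad
\frac1{\sqrt R}\le\frac{\|g^0\|}{D\epsilon}\le\sqrt R,\qquad
[V-V']\lesssim\frac{\sqrt{\Delta_i(V)}+\sqrt{\Delta_i(V')}}{\sqrt D}.
\end{equation}
On this event $\|\Gamma\|\lesssim D\epsilon$ on $\mathcal B$, by \eqref{eq:hess}. Moreover,
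\[
Q(V)B^0\xi(V)=Q(V)(B^0-V_J)(\xi(V)-\xi^0)=\tO(\gamma\epsilon).
\]
Applying \eqref{eq:hess} with $V'=V_0$ thus gives $g(V)=g^0+\tO(\gamma D\epsilon)$
throughout $\mathcal C_i$.

Finally, we show that $\lambda_i$ varies slowly. With primes denoting values at $V'$,
\[
g-g'=Q\Gamma(\xi-\xi')+Q(\Gamma-\Gamma')\xi'+(Q-Q')\Gamma'\xi' .
\]
The leading term of \eqref{eq:hess} drops out of the middle term, because
$Q(V_J-V_J')\xi'=0$. The other two terms are $\tO(D\epsilon\|W_J\|/\gamma)$.
Hence $\|g-g'\|\lesssim\gamma D[W]$. Also $\|y-y'\|\lesssim\|W_J\|$, since
$\|x_i\|\lesssim\gamma$. As $\|y\|\lesssim\eta$ and
$\|g\|\gtrsim D\epsilon=\eta\sqrt D$, Eq.~\eqref{eq:reg} gives
\begin{equation}\label{eq:lip}
\eta\,|\lambda_i(V)-\lambda_i(V')|\lesssim
\gamma\left(\sqrt{\Delta_i(V)}+\sqrt{\Delta_i(V')}\right),\qquad V,V'\in\mathcal C_i .
\end{equation}

\vspace{0.5em}
\noindent{\it Step 3: an event that forces a large row.}
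Choose $V_i^\circ\in\mathcal C_i$ with $\Delta_i(V_i^\circ)\le\tau^2\eta^2$, as a
function of $(z_k)_{k\ne i}$. Here and below, such choices can be made measurably,
since all sets and functions involved are semialgebraic. Define
\[
\mathcal E_i=\mathcal G\cap\mathcal R_i\cap
\big\{|\lambda_i(V_i^\circ)|\le\tau,\ \|Q^0z_i\|\ge R\big\}.
\]
For $V\in\mathcal C_i$ and $t\ne0$, the perturbation
\begin{equation}\label{eq:pole}
V_J\mapsto V_J+t\,x_i\,\xi(V)^\top
\end{equation}
fits row $i$ exactly, with coefficient vector $\xi(V)/t$. Letting $t\to0$ shows that
$L^*\le L_i^\circ$.

Assume $\mathcal E_i$, and let $V$ be the factor of a solution as in \eqref{eq:K0}.
Write $V_J=V_J'+s\,\omega\xi^\top$, where $(s,\omega,\xi)$ is the last singular triple
of $V_J$, and let $V'=V$ outside $J$. Since $s\le2dK_0\epsilon$, we have
$V'\in\mathcal C_i$, and we may take $\xi=\xi(V')$. Let $g=g(V')$ and $y=y(V')$.
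Integrating \eqref{eq:hess} from $V'$ to $V$ gives
\[
L(V)\ge L_i^\circ+\Delta_i(V')+s\langle\omega,g\rangle+Ds^2+\ell_i(V).
\]
If $s>0$, then $\ell_i(V)=\|y\|^2-\langle\omega,y\rangle^2$. So the component of
$\omega$ orthogonal to $y$ has norm $\sqrt{\ell_i(V)}/\|y\|$. By \eqref{eq:y},
$\|y\|\ge\eta R/2$, whereas $\|g\|\le2\eta\sqrt{RD}$. Thus, for any $s\ge0$,
\[
s|\langle\omega,g\rangle|\le\frac4{\sqrt R}\,\sqrt D\,s
\left(\eta|\lambda_i(V')|+\sqrt{\ell_i(V)}\right).
\]
By \eqref{eq:lip}, $\eta|\lambda_i(V')|\le2\tau\eta+\sqrt{\Delta_i(V')}$.
Since $R\to\infty$, the cross term can be absorbed:
\[
L(V)\ge L_i^\circ-\tau^2\eta^2+\tfrac12\left(\Delta_i(V')+Ds^2+\ell_i(V)\right).
\]
This holds for every solution, and $L(V)\le L^*+\tau^2\eta^2\le L_i^\circ+\tau^2\eta^2$.
Therefore
\begin{equation}\label{eq:pin}
L^*\le L_i^\circ\le L^*+\tau^2\eta^2,\qquad
\Delta_i(V')+Ds^2+\ell_i(V)\le4\tau^2\eta^2 .
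\end{equation}
In particular $s\le2\tau\epsilon$, and row $i$ of $U$ satisfies
$\|x_i-V_Ju_i\|^2\le\ell_i(V)+\eta^2/m^2\le5\tau^2\eta^2$.
Applying $Q(V')$ to this residual gives $s\|u_i\|\ge\|y\|-3\tau\eta\ge\eta$.
Row $i$ of $Z$ thus has norm $\|Vu_i\|\ge\sqrt n\,\eta/(4\tau\epsilon)$, whereas row
$i$ of $X_0$ has norm $\tO(\sqrt n)$. Hence, on $\mathcal E_i$,
\[
\RMSE(Z)\ge\frac{c\,\eta}{\tau\epsilon\sqrt m}
=c\,\eta\sqrt m\,\epsilon^qm^{-\delta/2}\ge\eta\,m^{\nu-\delta}.
\]
It remains to show that w.h.p.\ some $\mathcal E_i$ occurs.

\vspace{0.5em}
\noindent{\it Step 4: first moment.}
Let $p=\sqrt{2/\pi}\,\Prob[\chi_q\ge R]=m^{-o(1)}$. We claim that for any
$V\in\mathcal C_i$ that does not depend on $z_i$, and any $0<t\le2\gamma$,
\begin{equation}\label{eq:window}
\Prob\big[\,|\lambda_i(V)|\le t,\ \|Q^0z_i\|\ge R\ \big|\ (z_k)_{k\ne i}\big]
=(1+o(1))\,tp
\end{equation}
uniformly. Indeed, by the first equality in \eqref{eq:y},
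$\lambda_i(V)=\langle\bar g,z_i\rangle+c_0$, where $\bar g$ and $c_0=\tO(\gamma)$ do
not depend on $z_i$. So the first condition has probability
$(1+o(1))\sqrt{2/\pi}\,t$. When it holds and $\|z_i\|\le\log m$, we have
$\|Q^0z_i\|=\|(Q(V)-\bar g\bar g^\top)z_i\|+\tO(\gamma)$. The last norm is a $\chi_q$
variable independent of $\langle\bar g,z_i\rangle$. Shifting $R$ by $\tO(\gamma)$
changes its tail by a factor $1+o(1)$, and the conditional probability of
$\|z_i\|>\log m$ is $o(p)$. This proves \eqref{eq:window}.
As $\mathcal R_i$ does not depend on $z_i$, we get
$\Prob[\mathcal E_i]\ge(1-o(1))\tau p$.

\vspace{0.5em}
\noindent{\it Step 5: second moment.}
Let $i\ne k$ be marked, and let $L_{-ik}=L-\ell_i-\ell_k$. Choose
$V_{ik}^\circ\in\mathcal C_i\cap\mathcal C_k$, depending on neither $z_i$ nor $z_k$,
that minimizes $L_{-ik}$ over this set up to $\tau^2\eta^2$.

Assume $\mathcal E_i\cap\mathcal E_k$, and let $V$ be the factor of a solution.
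Let $V'$, $V''$ and $V'''$ be obtained by removing the last singular triple of
$V_{J_i}$, of $V_{J_k}$, and of both. By \eqref{eq:pin},
\[
L_{-ik}(V'),\ L_{-ik}(V'')\le L^*+5\tau^2\eta^2,\qquad
L_{-ik}(V)\ge L^*-8\tau^2\eta^2 .
\]
The two modifications have disjoint supports and norms at most $2\tau\epsilon$.
By \eqref{eq:hess}, the mixed second difference of $L_{-ik}$ over these four points is
$\tO(\gamma D\tau^2\epsilon^2)=o(\tau^2\eta^2)$. Since
$V'''\in\mathcal C_i\cap\mathcal C_k$, it follows that
$L_{-ik}(V_{ik}^\circ)\le L^*+20\tau^2\eta^2$.

Now apply the perturbation \eqref{eq:pole} to $V_{ik}^\circ$ at row $k$. As $t\to0$,
this gives points of $\mathcal C_i$ that converge to $V_{ik}^\circ$ and have
$\Delta_i\le21\tau^2\eta^2$. By \eqref{eq:lip} and continuity of $\lambda_i$,
\[
|\lambda_i(V_{ik}^\circ)|\le(1+\tO(\gamma))\tau ,
\]
and by symmetry the same bound holds for $\lambda_k(V_{ik}^\circ)$.
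Given the noise of all other rows, the first of these two variables depends only on
$z_i$ and the second only on $z_k$, because $k\notin\partial i$.
Hence \eqref{eq:window} gives
$\Prob[\mathcal E_i\cap\mathcal E_k]\le(1+o(1))\tau^2p^2$.

Let $N$ be the number of events $\mathcal E_i$ that occur. By \eqref{eq:many},
$|\mathcal M|\tau p\to\infty$. Therefore
$\Prob[N>0]\ge(\E N)^2/\E N^2\ge1-o(1)$.
\end{proof}

\appendix

\section{Proofs of Theorems~\ref{thm:upper} and \ref{thm:stable}}\label{app:upper}

Let $\theta=\epsilon m^{\delta_0}$, where $\delta_0>0$ is a sufficiently small constant.
Call row $i$ \emph{degenerate} if $\sigma_i<\theta$, and \emph{regular} otherwise.
By \eqref{eq:small}, a row is degenerate with probability $O(\theta^{q+1})$.
We first compute the contribution of the regular rows.

\begin{lemma}\label{lem:regular}
Uniformly over all solutions $Z$, the contribution of the regular rows to
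$\RMSE(Z)^2/\eta^2$ converges in probability to $r/(q-1)$.
\end{lemma}

\begin{proof}
Write $Z$ as in \eqref{eq:K0}. Row $i$ of $Z-X_0$ is $V(u_i-u_i^0)+(V-V_0)u_i^0$.
The second term has norm $\tO(\epsilon\sqrt n)=o(\eta\sqrt n)$, and $V^\top V/n\to I$.
Whenever $V_{J_i}$ has full rank, the definition of a solution gives
\begin{equation}\label{eq:ui}
u_i-u_i^0=V_{J_i}^+\big(\eta z_i-(V-V_0)_{J_i}u_i^0+O(\eta/m)\big).
\end{equation}
For a regular row, this equals $\eta V_{0,J_i}^+z_i+o(\eta/\sigma_i)$, uniformly.
By \eqref{eq:small}, $\E\sigma_i^{-2}<\infty$. The variables $\|V_{0,J_i}^+z_i\|^2$
have a common law that does not depend on $m$, with the inverse Wishart mean
$r/(d-r-1)$. Two of them are independent given that their sets $J_i$ are disjoint,
which has probability $1-o(1)$. By truncation and Chebyshev's inequality,
\begin{equation}\label{eq:lln}
\frac1m\sum_{i=1}^m\|V_{0,J_i}^+z_i\|^2\to\frac r{q-1}\quad\mbox{in probability}.
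\end{equation}
By dominated convergence, omitting the degenerate rows does not change this limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
(i) Step~I minimizes $\sum_i\|x_i-V_{0,J_i}a_i-B_{J_i}u_i^0\|^2$, and we may impose
$B_{J_0}=0$ without changing the interim matrix. Eliminating the $a_i$ gives
$H_0B=\eta\sum_iQ_iz_iu_i^{0\top}$. Given $\mathcal F$, the right side is Gaussian,
with rows of norm $\tO(\eta\sqrt D)$ w.o.p. By Lemma~\ref{lem:design}(e),
$\|B\|_\infty\lesssim\epsilon$. Row $i$ of the error is
$V_0V_{0,J_i}^+(\eta z_i-B_{J_i}u_i^0)+Bu_i^0$, so the claim follows from \eqref{eq:lln}.

(ii) The entries of $X_0$ lie in $[-\log^2m,\log^2m]$, so clipping increases no
entrywise error. After clipping, the degenerate rows contribute
$\tO(\theta^3)=o(\eta^2)$ to the squared RMSE w.h.p. Lemma~\ref{lem:regular} covers
the other rows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
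We have $mD\epsilon^{2q+1}\sim m^{2\nu+(a-b)/2}$. By assumption, for small $\delta_0$,
\begin{equation}\label{eq:sparse}
mD\theta^{2q+1}\le m^{-c}.
\end{equation}
Let $\hat s_i$ be the infimum of $\smin(V_{J_i})$ over all solutions \eqref{eq:K0}.
By \eqref{eq:ui}, a degenerate row contributes $\tO(1/(m\hat s_i^2))$ to
$\RMSE^2/\eta^2$. Our goal is thus a lower tail bound for $\hat s_i$.

\vspace{0.5em}
\noindent{\it Step 1: the problem without degenerate rows.}
In this proof, $\mathcal B$ denotes the set of normalized $V$ with
$\|V-V_0\|_\infty\le K\epsilon$, where $K\ge4dK_0$ is a large power of $\log m$.
By Lemma~\ref{lem:design}(c) and the Cauchy--Schwarz inequality, the sum of
$\eta/\sigma_i+\eta^2/\sigma_i^2$ over the regular rows of any $I_j$ is
$\tO(D(\eta+m^{-\delta_0}))$. By Lemma~\ref{lem:deriv}, within distance
$\tO(\epsilon)$ of $V_0$ the Hessian of $L_\theta$ therefore differs from $2H_\theta$
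by $O(Dm^{-c})$ in $\|\cdot\|_\infty$. In particular its norm is $\tO(D)$, with a
logarithmic power that does not depend on $K$.

Define $\Psi(V)=V-\frac12G_\theta\nabla L_\theta(V)$. The same estimates give
$|\Psi(V)-\Psi(V')|\le\mathsf N|V-V'|$ on $\mathcal B$, for a nonnegative matrix
$\mathsf N$ with row sums $o(1)$. Also $\|\Psi(V_0)-V_0\|_\infty\lesssim\epsilon$.
So, for large $K$, $\Psi$ is a contraction of $\mathcal B$. Its fixed point
$\tilde V$ satisfies
\begin{equation}\label{eq:green}
|V-\tilde V|\le\frac1D\,\mathsf P\,|\nabla L_\theta(V)|\quad(V\in\mathcal B),
\qquad\mathsf P=I+D(I-\mathsf N)^{-1}|G_\theta| .
\end{equation}
The matrix $\mathsf P$ has row sums $\tO(1)$. It is determined by $U_0$, $V_0$ and the
sets $J_k$ of the regular rows. The point $\tilde V$ does not depend on the noise of
the degenerate rows.

\vspace{0.5em}
\noindent{\it Step 2: degenerate rows hardly interact.}
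For a degenerate row $i$, let $\Theta_i$ be the sum of $\mathsf P_{jl}$ over all
$j\in J_i$, all other degenerate rows $k$, and all $l\in J_k$.
Let $\pi$ and $\pi'$ be the fractions of $d$-subsets and of $(d-1)$-subsets $J$ with
$\smin(V_{0,J})<\theta$. By \eqref{eq:small} and Markov's inequality, w.h.p.\
$\pi\le\theta^{q+1}\log m$, $\pi'\le\theta^q\log m$, and there are at most
$m\pi\log m$ degenerate rows.

Condition on $U_0,V_0$, on which rows are degenerate, and on the sets $J_k$ of the
regular rows. The remaining sets are then independent. Deleting a row of a block
cannot increase $\smin$, so each of them contains a given column with probability at
most $C\pi'/(n\pi)$. Hence the conditional mean of $\sum_i\Theta_i$ is
\[
\tO\Big((m\pi)^2\,\frac{\pi'}{n\pi}\Big)=\tO(mD\theta^{2q+1}).
\]
Similarly, the expected number of degenerate rows that meet $J_0$ is
$\tO(D\theta^2)=o(1)$. By \eqref{eq:sparse}, w.h.p.
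\begin{equation}\label{eq:Theta}
\sum_i\Theta_i\le m^{-c},
\end{equation}
and no degenerate row meets $J_0$. Since $\mathsf P_{jj}\ge1$, the sets $J_i$ of the
degenerate rows are then pairwise disjoint. We condition on such an outcome of
$\mathcal F$.

A degenerate row with $\sigma_i>2dK_0\epsilon$ has $\hat s_i\ge\epsilon$.
In the next two steps, we fix a row with $\sigma_i\le2dK_0\epsilon$, and write
$J=J_i$ and $\tilde s_i=\smin(\tilde V_J)$.

\vspace{0.5em}
\noindent{\it Step 3: anti-concentration of $\tilde V$.}
Let $\mathcal G'\supset\mathcal G$ be the event that the noise of the regular rows obeys
the bounds of Lemma~\ref{lem:design}(a,c). On this event $\tilde V$ is defined.
We claim that
\begin{equation}\label{eq:anti}
\Prob[\mathcal G',\ \tilde s_i\le t]\lesssim t/\epsilon\qquad(t>0).
\end{equation}
For $W$ supported on $J$, let $TW=(\eta^{-1}W_{J_k}u_k^0)_{k\text{ regular}}$.
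The map $T$ is injective by Lemma~\ref{lem:design}(e), and
$\|T\|_2\lesssim1/\epsilon$. Decompose the noise of the regular rows orthogonally as
$TW+z^\perp$. Given $z^\perp$, the density of $W\in\R^{d\times r}$ is
$\tO(\epsilon^{-dr})$.

Suppose that two values $W,W'$ both give noise in $\mathcal G'$. By
Lemma~\ref{lem:deriv}, the corresponding maps $\Psi$ differ by
$W-W'+o(\|W-W'\|)$ in $\|\cdot\|_\infty$. Their contraction factors are $o(1)$, so
the same is true of their fixed points. Thus $W\mapsto\tilde V_J$ has a 2-Lipschitz
inverse, and $\tilde V_J$ has density $\tO(\epsilon^{-dr})$ on $\mathcal G'$.
If $\smin(B)\le t$, some column of $B$ is within $\sqrt r\,t$ of the span of the others.
Such matrices within $\tO(\epsilon)$ of $V_{0,J}$ therefore have volume
$\tO(t\epsilon^{dr-1})$. This proves \eqref{eq:anti}.

\vspace{0.5em}
\noindent{\it Step 4: the tail of $\hat s_i$.}
Let $\bar L$ be obtained from $L$ by setting $\ell_k=0$ whenever $k$ is degenerate and
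$\rank V_{J_k}<r$. Within distance $\tO(\epsilon)$ of $V_0$, this function is lower
semicontinuous. There, by applying \eqref{eq:pole} to the disjoint deficient blocks,
$\bar L(V)$ is a limit of values of $L$ at points tending to $V$. Hence
$\bar L\ge L^*$ there, and Lemma~\ref{lem:local} applies to $\bar L$ on $\mathcal B$.
Let $V^\circ$ minimize $\bar L$ over $\{V\in\mathcal B:\rank V_J<r\}$, and let
$L^\circ=\bar L(V^\circ)$. We choose $V^\circ$ so that it does not depend on $z_i$.

Take the factor $V$ of a solution, with last singular triple $(s,\omega,\xi)$ of $V_J$.
Let $\varphi(h)$ be the value of $L_\theta$ after $s$ is replaced by $hs$. Doubling
$s$ changes the loss of no degenerate row, so $\varphi(2)\ge\varphi(1)-\eta^2/m^2$.
The Hessian bound gives $\varphi(0)-2\varphi(1)+\varphi(2)=\tO(Ds^2)$. Hence
\begin{equation}\label{eq:gap}
L^\circ-L^*\lesssim Ds^2+\eta^2/m^2 .
\end{equation}
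As $s\le3dK_0\epsilon$, the right side is $\tO(\eta^2)$, with a power that does not
depend on $K$. By Lemma~\ref{lem:local}, we may thus fix $K$ so that
$\|V^\circ-V_0\|_\infty<K\epsilon$. By invariance under $V\mapsto VM$, the point
$V^\circ$ is then a local minimizer of $\bar L$ subject only to $\rank V_J<r$.

Let $F=\nabla L_\theta(V^\circ)$. Then $\|F\|_\infty\lesssim D\epsilon$, and $F$
vanishes outside the sets $J_k$ of the degenerate rows. By \eqref{eq:green},
\[
\tilde s_i\le\|(\tilde V-V^\circ)_J\|\lesssim\|F_J\|_2/D+\epsilon\,\Theta_i .
\]
By \eqref{eq:Theta}, \eqref{eq:anti} and a union bound, there is an event
$\mathcal E\subset\mathcal G$ of probability $1-o(1)$ on which
$\|F_J\|_2\gtrsim D\tilde s_i>0$, simultaneously for all the rows under consideration.

Multiplying $V_J^\circ$ on either side by a matrix near the identity preserves its rank.
The corresponding first order conditions are $F_JV_J^{\circ\top}=0$ and
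$V_J^{\circ\top}F_J=0$. Let $\xi^\circ$ be a top right singular vector of $F_J$, and let
$g=F_J\xi^\circ$. On $\mathcal E$, we get $V_J^\circ\xi^\circ=0$ and
$g\perp\col V_J^\circ$. Let $y$ be the component of $x_i$ orthogonal to
$\col V_J^\circ$, so that $\|y\|\lesssim\eta$. For $h\ne0$, the block
$V_J^\circ+hy\xi^{\circ\top}$ fits row $i$ exactly. Thus
\[
L^*\le L^\circ+h\langle g,x_i\rangle+\tO(D\eta^2h^2)\qquad
\mbox{for }|h|\lesssim\epsilon/\eta .
\]
The optimal $h$ lies in this range, so
$\langle g,x_i\rangle^2\lesssim D\eta^2(L^\circ-L^*)$.
Combining this with \eqref{eq:gap} shows that on $\mathcal E$, for $t\ge\epsilon/m$,
\[
\hat s_i\le t\quad\Longrightarrow\quad
\big|\langle g/\|g\|,x_i\rangle\big|\lesssim\eta t/\tilde s_i .
\]
Neither $g$ nor $\tilde s_i$ depends on $z_i$. So the right side has probability
$\tO(\min\{1,t/\tilde s_i\})$ over $z_i$. Integrating with \eqref{eq:anti} gives
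\begin{equation}\label{eq:tail}
\Prob[\mathcal E,\ \hat s_i\le t]\lesssim t/\epsilon\qquad(t\ge\epsilon/m).
\end{equation}
This bound trivially holds for the other degenerate rows as well.

\vspace{0.5em}
\noindent{\it Step 5: conclusion.}
If $m\theta^{q+1}\le1/\log m$, then w.h.p.\ there are no degenerate rows.
Otherwise, their number is at most $m_1=m\theta^{q+1}\log^2m$. Let
$t_0=\epsilon m^{-\delta_0}/m_1\ge\epsilon/m$. By \eqref{eq:tail}, w.h.p.\ all
degenerate rows have $\hat s_i>t_0$. Moreover, on $\mathcal E\cap\{\hat s_i>t_0\}$ the
variable $\hat s_i^{-2}$ has expectation $\tO(1/(\epsilon t_0))$. Hence, w.h.p.,
\[
\frac1m\sum_{i\text{ degenerate}}\hat s_i^{-2}\lesssim\frac{m_1}{m\epsilon t_0}
\lesssim m^{2\nu+(2q+3)\delta_0}.
\]
Together with Lemma~\ref{lem:regular}, this gives the stated bound for small $\delta_0$.
Finally, the factors of all solutions lie in a compact set on which every block
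$V_{J_i}$ has full rank. There $L$ is continuous, so its infimum is attained.
\end{proof}

\section{Proofs of Auxiliary Lemmas}\label{app:aux}

We use three standard results.
\begin{itemize}
\item A U-statistic of order $k$ in $n$ i.i.d.\ variables, with a $\{0,1\}$-valued
kernel, obeys the Chernoff bounds for an average of $\lfloor n/k\rfloor$ independent
copies of the kernel \citep{hoeffding}.
\item If $S$ is a sum of independent centered symmetric $p\times p$ matrices of norm at
most $\beta$, and $\|\E S^2\|_2\le v$, then
$\Prob[\|S\|_2\ge t]\le2p\exp(-t^2/(2v+2\beta t/3))$ \citep{tropp}.
\item If a class of sets cuts out at most $N$ subsets of any $m$ points, then with
probability at least $1-8Ne^{-mt^2/32}$, the frequencies of all its sets in $m$ i.i.d.\
samples are within $t$ of their probabilities \citep[Theorem~12.5]{dgl}.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
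Part (a) follows from Gaussian and binomial tail bounds. By \eqref{eq:small} and the
U-statistic bound, w.o.p.\ the fraction of $(d-1)$-subsets $J'$ with
$\smin(V_{0,J'})\ge1$ is at least $c$. Likewise, for all dyadic $x\in[1/m,1]$, the
fraction with $\smin(V_{0,J'})\le x$ is $\tO(x^2+1/n)$. Fix such a $V_0$. The rows are
now independent. When applying Bernstein's inequality we truncate $u_i^0$ at norm
$\log m$, which has a negligible effect.

Part (b) and the counting bound in (c) follow from Bernstein's inequality and $D\le n$.
Summing over dyadic ranges gives the bound on $\sum\sigma_i^{-2}$. Recall that
$\nabla\ell_i(V_0)=-2\eta Q_iz_i\tilde u_i^\top$, where
$\tilde u_i=V_{0,J_i}^+x_i$ is independent of $Q_iz_i$ given $\mathcal F$.
For $\theta\ge\epsilon$, the sum of $\|\tilde u_i\|^2$ over $i\in I_j$ with
$\sigma_i\ge\theta$ is $\tO(D+\eta^2\theta^{-2})=\tO(D)$. A Gaussian tail bound then
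gives $\|\nabla L_\theta(V_0)\|_\infty\lesssim\eta\sqrt D=D\epsilon$.

For (d), write $A=\bar A+\Xi$ with $\bar A=\E A$. The entries of $\bar A$ are $O(D/n)$,
and $\|\Xi\|_2\lesssim\sqrt D$ by matrix Bernstein. The absolute row and column sums of
$A$ and $\Xi$ are $\tO(D)$. Since $D^{k_0/2}\ge n$, every term in
$A^{k_0}=\Xi^{k_0}+\sum_{t<k_0}\Xi^t\bar AA^{k_0-1-t}$ has entries $\tO(D^{k_0}/n)$.

For (e), write $H=H_\theta$. Its mean given $V_0$ acts as $W\mapsto hW$, where
$h=m\,\E[1_{\sigma_1\ge\theta}Q_1\mid V_0]$. The off-diagonal entries of $h$ are
$O(D/n)$. Let $J=J'\cup\{j\}$ with $\smin(V_{0,J'})\ge1$. For $f\in\R^n$ and
$\beta=V_{0,J'}^+f_{J'}$, the formula for adding one observation to a regression reads
\[
\dist^2(f_J,\col V_{0,J})=\|f_{J'}-V_{0,J'}\beta\|^2
+\frac{(f_j-v_j^{0\top}\beta)^2}{1+v_j^{0\top}(V_{0,J'}^\top V_{0,J'})^{-1}v_j^0}.
\]
Taking for $f$ the $j$-th coordinate vector gives $h_{jj}\gtrsim D$. Averaging over
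$j\notin J'$ and then over $J'$ gives $f^\top hf\gtrsim D\dist^2(f,\col V_0)$.
The deviation $\Xi$ of $H$ from its mean satisfies $\|\Xi\|_2\lesssim\sqrt D$ and
$\|\Xi\|_\infty\lesssim D$. Since $H$ vanishes on $\{V_0M:M\in\R^{r\times r}\}$, this
space is exactly its kernel, and $\|H^+\|_2\lesssim1/D$.

Let $\|F\|_\infty\le1$ and $W=H^+F$. Then $\|W\|\lesssim\sqrt n/D$, and
$HW=F-V_0V_0^+F$ has rows of norm $\tO(1)$. If $\Lambda$ is the diagonal of $h$, then
$\|(h-\Lambda)W\|_\infty\lesssim(D/n)\sqrt n\,\|W\|\lesssim1$. Hence
$W=W_1-\Lambda^{-1}\Xi W$ with $\|W_1\|_\infty\lesssim1/D$. Iterating $k_0$ times gives
$\|W\|_\infty\lesssim1/D+D^{-k_0/2}\|W\|\lesssim1/D$. As $r$ is fixed,
$\|H^+\|_\infty\lesssim1/D$. Finally, take $G_\theta=\Pi H^+$, where
$\Pi W=W-V_0V_{0,J_0}^{-1}W_{J_0}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
Let $\kappa^2=\eta^2+D^{-1/2}$. We first bound the error of most rows of $V$ by
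$\tO(\kappa)$, then of all rows, and finally improve $\kappa$ to $\epsilon$.
Write $E=V-V_0$, with rows $e_j$, and $f_j=\min\{1,\|e_j\|^2\}$.

\vspace{0.5em}
\noindent{\it Step 1.}
We count sign patterns, following \citep{saj}. Given $V_0$, let
\[
\phi_V(J,u)=\min\{1,\dist^2(V_{0,J}u,\col V_J)\}.
\]
By quantifier elimination, for fixed $(J,u)$ the condition $\phi_V(J,u)>t$ is decided by
the signs of $O(1)$ polynomials of degree $O(1)$ in $(V,t)\in\R^{nr+1}$. By Warren's
bound \citep{warren}, $O(m)$ such polynomials have at most $m^{Cn}$ sign patterns.
Hence w.o.p., for all $V$, the average of $\phi_V(J_i,u_i^0)$ is within
$\tO(D^{-1/2})$ of its mean.

Now let $V$ be as in the lemma. We have
$\phi_V(J_i,u_i^0)\le2\ell_i(V)+2\eta^2\|z_i\|^2$ and $L^*\le L(V_0)\lesssim m\eta^2$.
So the mean of $\phi_V$ is $\tO(\kappa^2)$. For a standard Gaussian $u$ and any matrix
$B$, $\E\min\{1,\|Bu\|^2\}\ge c\min\{1,\|B\|^2\}$. Therefore the average over $J$ of
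$\min\{1,\min_M\|V_JM-V_{0,J}\|^2\}$ is $\tO(\kappa^2)$. Thus there is a $(d-1)$-subset
$J'$ with $\smin(V_{0,J'})\ge1$ such that
\[
\frac1n\sum_{j\notin J'}\min\{1,t_j^2\}\lesssim\kappa^2,\qquad
t_j=\min_M\|V_{J'\cup\{j\}}M-V_{0,J'\cup\{j\}}\|.
\]
The matrix $M$ attaining the smallest $t_j$ is invertible. Replace $V$ by $VM$, so that
$\|E_{J'}\|\le\min_jt_j$ and $\smin(V_{J'})\ge1/2$. If $M_j$ now attains $t_j$, then
$\|V_{J'}(M_j-I)\|\le2t_j$, and so $\|M_j-I\|\le4t_j$. Hence $\|e_j\|\lesssim t_j$
whenever $t_j\le1/8$. It follows that $\frac1n\sum_jf_j\lesssim\kappa^2$.

\vspace{0.5em}
\noindent{\it Step 2.}
For $i\in I_j$, let $F_{ij}=\sum_{l\in J_i\setminus\{j\}}f_l$. If $v_j$ is reset to
$v_j^0$, then row $i$ has loss $\tO(\eta^2+F_{ij})$. To see this, use the coefficient
vector $u_i^0$ if $F_{ij}<1$, and zero otherwise. By near optimality of $V$,
\[
\sum_{i\in I_j}\ell_i(V)\lesssim D\eta^2+(Af)_j .
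\]
Conversely, suppose that $\smin(V_{0,J_i\setminus\{j\}})\ge1$. We claim that
\[
\frac{\langle e_j,u_i^0\rangle^2}{(1+\|e_j\|)^2}\lesssim\ell_i(V)+\eta^2+F_{ij}.
\]
This is trivial if $F_{ij}>1/4$. Otherwise, let $u$ attain $\ell_i(V)$. The entries in
$J_i\setminus\{j\}$ give $\|u-u_i^0\|^2\lesssim\ell_i(V)+\eta^2+F_{ij}$. The claim then
follows from
\[
\langle e_j,u_i^0\rangle=\langle v_j,u_i^0-u\rangle+(\langle v_j,u\rangle-x_{ij})+\eta z_{ij}.
\]
Summing over these rows and using Lemma~\ref{lem:design}(b) gives
$f_j\lesssim\eta^2+(Af)_j/D$. We iterate this $k_0$ times and apply
Lemma~\ref{lem:design}(d) and Step~1, to get $\|E\|_\infty\lesssim\kappa$.
Multiplying $V$ by $V_{J_0}^{-1}V_{0,J_0}=I+\tO(\kappa)$ normalizes it and preserves
this bound.

\vspace{0.5em}
\noindent{\it Step 3.}
Let $\mu=\|E\|_\infty$ and $\theta=D^{-1/2}$. We may assume $\mu\ge2\epsilon$.
Let $\|W\|_\infty\le2\mu$ and $J=J_i$, and let $P$ be the projection onto
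$\col(V_0+W)_J$. Then $\|I-P-Q_i\|_2\le\|W_J\|/\sigma_i$. With $\zeta=\eta Q_iz_i$ we
have $x_i=V_{0,J}\tilde u_i+\zeta$, and therefore
\[
\ell_i(V_0+W)=\|\zeta\|^2-\|P\zeta\|^2-2\langle\zeta,W_J\tilde u_i\rangle
+2\langle P\zeta,W_J\tilde u_i\rangle+\|(I-P)W_J\tilde u_i\|^2 .
\]
Here $\|P\zeta\|\lesssim\eta\mu/\sigma_i$, $\|\tilde u_i-u_i^0\|\lesssim\eta/\sigma_i$
and $\sigma_i\lesssim1$. Hence
\[
\ell_i(V_0+W)=\ell_i(V_0)+\langle\nabla\ell_i(V_0),W\rangle+\|Q_iW_Ju_i^0\|^2
+\tO(\kappa\mu^2/\sigma_i^2).
\]
We use this for the rows of $I_j$ with $\sigma_i\ge\theta$, whose remainders sum to
$\tO(D\kappa\mu^2)$. There are $\tO(1)$ other rows in $I_j$, and each has loss
$\tO(\eta^2+\mu^2)$. Thus, moving $v_j$ by a vector $w$ of norm
$\epsilon+\sqrt\kappa\,\mu\le\mu$ changes $L$ by
\[
2\langle(H_\theta E)_j,w\rangle+\tO\big(D\epsilon\|w\|+D\|w\|^2+D\kappa\mu^2+\eta^2+\mu^2\big)
=2\langle(H_\theta E)_j,w\rangle+\tO(D\|w\|^2).
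\]
By near optimality, this is at least $-\tO(D\epsilon^2)$ for every direction of $w$.
Hence $\|H_\theta E\|_\infty\lesssim D(\epsilon+\sqrt\kappa\,\mu)$.
By Lemma~\ref{lem:design}(e), $\mu\lesssim\epsilon+\sqrt\kappa\,\mu$, which implies
$\mu\lesssim\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
Let $B=V_{J_i}$, so that $\smin(B)\ge\sigma_i/2$. With $Q=I-BB^+$, $u=B^+x_i$ and
$\zeta=Qx_i$, we have $\nabla\ell_i=-2\zeta u^\top$. Differentiating the normal
equations gives
\[
\dot\zeta=Q(\dot x_i-\dot Bu)-B^{+\top}\dot B^\top\zeta,\qquad
\dot u=B^+(\dot x_i-\dot Bu)+(B^\top B)^{-1}\dot B^\top\zeta .
\]
The claim follows from $\|\zeta\|\lesssim\eta$, $\|u-u_i^0\|\lesssim\eta/\sigma_i$ and
$\|Q-Q_i\|_2\lesssim\epsilon/\sigma_i$.
\end{proof}

To prove Lemma~\ref{lem:growth}, we use a fact about nearest points in an arbitrary set.
It is a continuous analogue of the winner gap bounds of smoothed analysis \citep{bv}.
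Its proof is the classical maximal function argument for the second derivative of a
convex function.

\begin{lemma}\label{lem:max}
Let $\mathcal K\subset\R^N$ be nonempty, and suppose that $\langle h,w\rangle$ ranges in
an interval of length $\beta$ for $w\in\mathcal K$. Let $x\sim\mathcal N(x^0,\eta^2I)$
and $\Delta(w)=\|x-w\|^2-\dist^2(x,\mathcal K)$. There is $Y=Y(x)$ with
$\E Y\le C\sqrt{\|h\|\beta/\eta}$ such that
\[
|\langle h,w-w'\rangle|\le Y\left(\sqrt{\Delta(w)}+\sqrt{\Delta(w')}\right)
\qquad\mbox{for all }w,w'\in\mathcal K .
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|h\|=1$, and let $Y$ be the smallest valid constant. Fix the
component of $x$ orthogonal to $h$. Consider
$\psi=\sup_{w\in\mathcal K}(2\langle x,w\rangle-\|w\|^2)$ as a function of
$\alpha=\langle h,x\rangle$. It is convex, and the measure $\psi''$ has mass at most
$2\beta$. By the Hardy--Littlewood maximal inequality, for all $\alpha$ outside a set of
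length $C\beta/t^2$ we have $\psi''([\alpha-s,\alpha+s])\le2t^2s$ for every $s>0$.
For such $\alpha$, every real $s$ and every $w\in\mathcal K$,
\[
\psi(\alpha)-\Delta(w)+2s\langle h,w\rangle\le\psi(\alpha+s)
\le\psi(\alpha)+s\psi'(\alpha)+t^2s^2 .
\]
Optimizing over $s$ gives $|\langle h,w\rangle-\psi'(\alpha)/2|\le t\sqrt{\Delta(w)}$,
so $Y\le t$. The density of $\alpha$ is at most $1/\eta$. Hence
$\Prob[Y>t]\le C\beta/(\eta t^2)$, and integrating over $t$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Let $\mathcal K$ consist of the vectors $w=(V_{J_k}u_k)_{k\ne i}$, where
$V\in\mathcal C$ and $\|u_k-u_k^0\|\le\eta\log^2m$ whenever $\sigma_k\ge1$.
On $\mathcal G$, the least squares coefficients of every $V\in\mathcal C$ satisfy this
restriction. So for $x=(x_k)_{k\ne i}$, the fitted vector $w$ of $V$ lies in
$\mathcal K$ and has $\Delta(w)=\Delta(V)$. Below, sums run over $k\in I_j$ with
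$\sigma_k\ge1$. Define
\[
p_j(w)=\sum_k(Q_kw_k)_j\,u_k^0\in\R^r .
\]
Since $Q_kV_{0,J_k}=0$, we have $\|Q_kw_k\|\lesssim\epsilon$ on $\mathcal K$. Each
coordinate of $p_j$ is thus a linear functional of norm $\tO(\sqrt D)$, with a range of
length $\tO(\eta\sqrt D)$. For $\sigma_k\ge1$, each coordinate of $w_k$ has a range of
length $\tO(\eta)$. Lemma~\ref{lem:max} provides variables $Y_j'$ and $Y_k''$, with means
$\tO(1)$ and not depending on $z_i$, such that
\[
\|p_j(w-w')\|\le\sqrt D\,Y_j'\varrho,\qquad\|w_k-w_k'\|\le Y_k''\varrho,\qquad
\varrho=\sqrt{\Delta(V)}+\sqrt{\Delta(V')},
\]
for the fitted vectors $w,w'$ of all $V,V'\in\mathcal C$.

Let $W=V-V'$. From $w_k-w_k'=W_{J_k}u_k+V'_{J_k}(u_k-u_k')$ we get
$\|u_k-u_k'\|\lesssim\|w_k-w_k'\|+\|W_{J_k}\|$. Since
$\|Q_kV'_{J_k}\|\lesssim\epsilon$, the same identity gives
\[
Q_k(w_k-w_k')=Q_kW_{J_k}u_k^0+\tO\big(\eta\|W_{J_k}\|+\epsilon\|w_k-w_k'\|\big).
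\]
Hence
\[
\|(H_1W)_j\|\lesssim\Big(\sqrt D\,Y_j'+\epsilon\sum_kY_k''\Big)\varrho
+\eta\sum_k\|W_{J_k}\| .
\]
The expression in parentheses has mean $\tO(\sqrt D)$. Since $W=G_1H_1W$, we obtain
\[
|W|\le\varrho D^{-1/2}\,\bar Y+\mathsf N|W| .
\]
Here the random vector $\bar Y$ has entries of mean $\tO(1)$, and $\mathsf N$ is a
nonnegative $\mathcal F$-measurable matrix with row sums $\tO(\eta)\le1/2$.
The lemma follows with $Y=(I-\mathsf N)^{-1}\bar Y$.
\end{proof}

\end{document}
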